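\documentclass[11pt]{article}
\usepackage{times}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of Optimal Pulsing for an Online Seller\\ in the Reduced Reputation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the reduced reputation model of Bradonji\'c, Causley and Cohen, an online seller divides her spare effort between advertising and processing orders. Their main theorem states that her value function is a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation, and consists of two explicit pieces which meet at a switching point. We give a short proof in which no free boundary problem is solved. Shooting from the origin produces a bounded smooth solution. After a primitive of the price is subtracted, the second derivative test shows that this solution has a single peak, which is the switching point. The closed form is then read off. The proof holds for all positive values of the base price, discount rate, volatility and control bound, and for every nonnegative reputational premium. It includes two cases in which the published formulas must be amended: the switching point may be zero, and a logarithmic term appears when the discount rate equals the control bound.
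\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a seller whose price in an online market rises with her reputation. Spare effort spent on advertising improves that reputation, while effort spent on processing orders brings in money sooner. Bradonji\'c, Causley and Cohen~\cite{BCC} cast this choice as a stochastic control problem. For their reduced model, they express the value function in closed form on either side of a switching point $y^*$~\cite[Theorem~5]{BCC}. The seller should therefore pulse: she advertises below $y^*$ and processes above it.

The only earlier proof of this theorem that we know is the original one. It postulates a switching point, solves a linear boundary value problem on each side, and joins the two solutions through a transcendental equation for $y^*$. A verification theorem from~\cite{FS} is then invoked. To complete this route, one must also show that the transcendental equation has a root, and that the joined function has the signs that were assumed in removing an absolute value from the HJB equation. Neither step is carried out in~\cite{BCC}. The same guess-and-verify scheme is standard for dividend problems with bounded rates~\cite{JS,AT}. Gu\'erin, Mata, Renaud and Roch~\cite{GMRR} develop it for diffusions with concave drift and a constant reward per unit of control, and describe the identification of the threshold as its hardest step. The sign check is not a formality: in a related model, Gao, Wang, Wu and Zhou~\cite{GWWZ} find roots of the matching equation which are not optimal.

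We proceed in the opposite order, which removes the need for both steps. We first solve the nonlinear equation by shooting. The solution is $C^2$ from the outset, so there is nothing to join. We then obtain the switching point as the maximum point of a function, and the required signs from a comparison at three points. Explicit formulas enter only at the end, and no inequality between them has to be checked. Apart from basic facts on ordinary differential equations and It\^o calculus, we use only the solvability of a stochastic differential equation with bounded drift.

The tools are classical. The shooting argument is the simplest case of Wa\.zewski's principle~\cite{Waz}. Subtracting a primitive to remove the control from the reward is the device behind the most rapid approach paths of Spence and Starrett~\cite{SS}, and behind Sethi's use of Green's theorem in advertising~\cite{Sethi}. The three-point comparison is a one-dimensional maximum principle; a related comparison is used to prove concavity in~\cite[Proposition~3.7]{GMRR}. What we add is the observation that, in logarithmic coordinates, the reward left after the subtraction is concave, and that this suffices for the whole theorem.

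Section~\ref{sec:model} recalls the model and gives the standard verification argument. Section~\ref{sec:solution} proves the theorem, and Section~\ref{sec:conclusion} contains closing remarks. The Appendix, which the proof does not use, lists the coefficients, decides when $y^*>0$, and shows that the transcendental equation has no spurious roots.

\section{Reputation Share Mechanism}
\label{sec:model}

\subsection{Mathematical Formulation}

Throughout, $A,\rho,\sigma,\epsilon>0$ and $C\geq 0$. The price at reputation share $y\in[0,1]$ is $\tilde h(y)=A+Cy$, and we abbreviate
\[
a=\frac{\sigma^2}{2}\,,\qquad M=\frac{(1+\epsilon)(A+C)}{\rho}\,.
\]
A control is a progressively measurable process $\mu$ with values in $[-\epsilon,\epsilon]$, on any filtered probability space carrying a Brownian motion $B$. Positive values mean advertising, and negative values mean processing. The reduced model of~\cite{BCC} is
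\begin{equation}
\label{eq:model}
\begin{aligned}
dY_t&=(1-Y_t)(\mu_t\,dt+\sigma\,dB_t)\,,\qquad Y_0=y\,,\\
\check V(y)&=\sup_\mu J(y,\mu)\,,\qquad
J(y,\mu)=\mathbb E\int_0^{\tau_0}e^{-\rho s}(1-\mu_s)\tilde h(Y_s)\,ds\,,
\end{aligned}
\end{equation}
where $\tau_0=\inf\{t\geq0\mid Y_t=0\}$. Clearly $\check V(0)=0$. If $y=1$, then $Y\equiv1$, so $\mu\equiv-\epsilon$ is optimal and $\check V(1)=M$.

\subsection{Hamilton-Jacobi-Bellman Formulation}

The HJB boundary value problem for Equation~\eqref{eq:model} is
\begin{equation}
\label{eq:HJBy}
a(1-y)^2V''+\tilde h+\epsilon\big|(1-y)V'-\tilde h\big|=\rho V\,,\qquad V(0)=0\,,\quad V(1)=M\,.
\end{equation}
For $y<1$ we put
\[
x=-\ln(1-y)\,,\qquad v(x)=V(y)\,,\qquad h(x)=\tilde h(y)=A+C-Ce^{-x}\,.
\]
The state $X=-\ln(1-Y)$ obeys $dX_t=(a+\mu_t)\,dt+\sigma\,dB_t$. Since $v'=(1-y)V'$ and $v''+v'=(1-y)^2V''$, the differential equation becomes
\begin{equation}
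\label{eq:HJB}
a(v''+v')+h+\epsilon|v'-h|=\rho v\,,\qquad v(0)=0\,.
\end{equation}

Discontinuous feedback controls are admissible by the following standard theorem of Zvonkin~\cite{Zv} (see also~\cite[Proposition~5.5.17]{KS}).

\begin{theorem}
\label{thm:sde}
If $b:\mathbb R\to\mathbb R$ is bounded and Borel, and $\sigma>0$, then $dX_t=b(X_t)\,dt+\sigma\,dB_t$ has a unique strong solution from every initial point.
\end{theorem}

\begin{lemma}
\label{lem:verify}
Let $v\in C^2(0,\infty)\cap C[0,\infty)$ be a bounded solution of Equation~\eqref{eq:HJB}, and put $g=v'-h$. Then $v(x)=\check V(y)$. If $m:\mathbb R\to[-\epsilon,\epsilon]$ is Borel and $mg=\epsilon|g|$ on $(0,\infty)$, then $\mu_t=m(X_t)$ is optimal.
\end{lemma}

\begin{proof}
Let $x>0$, and let $T_n$ be the smaller of $n$ and the exit time of $X$ from $(1/n,n)$. For any control, It\^o's formula and Equation~\eqref{eq:HJB} give
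\[
v(x)=\mathbb E\big[e^{-\rho T_n}v(X_{T_n})\big]
+\mathbb E\int_0^{T_n}e^{-\rho s}(1-\mu_s)h(X_s)\,ds
+\mathbb E\int_0^{T_n}e^{-\rho s}\big(\epsilon|g|-\mu_s g\big)(X_s)\,ds\,.
\]
Since $T_n\uparrow\tau_0$ and $v(0)=0$, dominated convergence sends the first term to $0$ and the second to $J(y,\mu)$. The third term is nonnegative. It vanishes for $\mu_t=m(X_t)$, which is a control by Theorem~\ref{thm:sde}, and one may always take $m=\epsilon\operatorname{sgn}g$ on $(0,\infty)$.
\end{proof}

\section{Solution of the Reduced Model}
\label{sec:solution}

\subsection{Existence of a Bounded Solution}

\begin{lemma}
\label{lem:shoot}
Equation~\eqref{eq:HJB} has a solution $v\in C^2[0,\infty)$ with $0\leq v\leq M$.
\end{lemma}

\begin{proof}
The equation is globally Lipschitz in $(v,v')$. Hence for each $p\in\mathbb R$ it has a solution $v_p$ on $[0,\infty)$ with $v_p'(0)=p$, which depends continuously on $p$. At a critical point we have $av_p''=\rho v_p-(1+\epsilon)h$, where $0<(1+\epsilon)h\leq\rho M$. So $v_p$ has no local minimum below $0$ and no local maximum above $M$. Once it leaves $[0,M]$, it therefore never returns, and the open sets
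\[
P_-=\{p\mid v_p<0\text{ somewhere}\}\,,\qquad P_+=\{p\mid v_p>M\text{ somewhere}\}
\]
are disjoint. The first contains every $p<0$. The second contains every large $p$: the function $v_p/p$ solves Equation~\eqref{eq:HJB} with $h/p$ in place of $h$, so as $p\to\infty$ it tends to the solution with $h=0$ and initial slope $1$, which is positive somewhere. Since $\mathbb R$ is connected, some $p$ lies in neither set.
\end{proof}

\subsection{The Switching Point}

Let $v$ be this solution. We need the sign of $v'-h$, which is the derivative of
\[
u=v-H\,,\qquad\text{where } H(x)=\int_0^x h(\xi)\,d\xi\,.
\]
Note that $u(0)=0$, and that $u(x)\leq M-Ax\to-\infty$. As $h'+h=A+C$, Equation~\eqref{eq:HJB} reads
\begin{equation}
\label{eq:u}
a(u''+u')+\epsilon|u'|+F=\rho u\,,\qquad\text{where } F=a(A+C)+h-\rho H\,.
\end{equation}
Here $F(0)>0$, and $F$ is \emph{concave}, because $h$ is concave and nondecreasing. This forces $u$ to have a single peak.

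\begin{lemma}
\label{lem:peak}
Let $u\in C^2[0,\infty)$ satisfy $u(0)=0$ and $u(\infty)=-\infty$, and suppose that $au''+F=\rho u$ wherever $u'=0$. If $x^*$ maximizes $u$, then $u'\geq0$ on $(0,x^*)$ and $u'\leq0$ on $(x^*,\infty)$.
\end{lemma}

\begin{proof}
Suppose $u'$ has the wrong sign at some point. Minimizing $u$ between that point and $x^*$ gives a local minimum $x_2>0$ with larger values of $u$ on both sides. Let $x_1$ and $x_3$ maximize $u$ on $[0,x_2]$ and on $[x_2,\infty)$, so that $x_1<x_2<x_3$. By the second derivative test,
\[
F(x_2)\leq\rho u(x_2)<\rho u(x_i)\leq F(x_i)\qquad\text{for } i=1,3\,.
\]
(If $x_1=0$, the last inequality holds because $u(0)=0<F(0)$.) This contradicts the concavity of $F$.
\end{proof}

\subsection{The Closed Form Solution}

Where $(1-y)V'-\tilde h$ keeps one sign, Equation~\eqref{eq:HJBy} is the Euler equation
\begin{equation}
\label{eq:euler}
a(1-y)^2V''+\mu(1-y)V'+(1-\mu)\tilde h=\rho V
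\end{equation}
with $\mu=\epsilon$ or $\mu=-\epsilon$. As in~\cite{BCC}, substitution gives the homogeneous solutions $(1-y)^{\gamma_\pm}$ and the particular solution $\alpha+\beta y$, where
\begin{equation}
\label{eq:constants}
\gamma_\pm=\frac12+\frac{\mu}{\sigma^2}\pm\sqrt{\Big(\frac12+\frac{\mu}{\sigma^2}\Big)^2+\frac{2\rho}{\sigma^2}}\,,\qquad
\beta=\frac{(1-\mu)C}{\rho+\mu}\,,\qquad
\alpha=\frac{(1-\mu)(A+C)}{\rho}-\beta\,.
\end{equation}
Note that $\gamma_-<0<\gamma_+$. We label these constants by $\ell$ when $\mu=\epsilon$, and by $r$ when $\mu=-\epsilon$. If $\rho=\epsilon$, then $\beta_r$ is undefined, and a particular solution for $\mu=-\epsilon$ is instead
\begin{equation}
\label{eq:log}
M+\frac{(1+\epsilon)C}{a+\epsilon}\,(1-y)\ln(1-y)\,.
\end{equation}
We can now prove the main theorem of~\cite{BCC}.

\begin{theorem}
\label{thm:main}
Let $A,\rho,\sigma,\epsilon>0$ and $C\geq0$. Equation~\eqref{eq:HJBy} has exactly one solution $V^*\in C^2(0,1)\cap C[0,1]$, and $V^*=\check V$. There is a point $y^*\in[0,1)$ such that it is optimal to use $\mu=\epsilon$ when $Y<y^*$ and $\mu=-\epsilon$ when $Y\geq y^*$, and
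\begin{equation}
\label{eq:closed}
V^*(y)=
\begin{cases}
V_\ell(y)=c_1(1-y)^{\gamma^\ell_-}+c_2(1-y)^{\gamma^\ell_+}+\alpha_\ell+\beta_\ell y\,, & 0\leq y\leq y^*,\\[2pt]
V_r(y)=c_3(1-y)^{\gamma^r_+}+\alpha_r+\beta_r y\,, & y^*\leq y\leq1\,,
\end{cases}
\end{equation}
with $\alpha_r+\beta_r y$ replaced by~\eqref{eq:log} if $\rho=\epsilon$. If $y^*>0$, the coefficients are given by the linear conditions
\begin{equation}
\label{eq:fit}
V_\ell(0)=0\,,\qquad (1-y^*)V_\ell'(y^*)=(1-y^*)V_r'(y^*)=\tilde h(y^*)\,.
\end{equation}
If $y^*=0$, only $V_r$ is present, and $c_3$ is given by $V_r(0)=0$.
\end{theorem}

\begin{proof}
Take $v$ from Lemma~\ref{lem:shoot}, let $x^*$ maximize $u=v-H$, and put $V^*(y)=v(x)$ and $y^*=1-e^{-x^*}$. By Equation~\eqref{eq:u} and Lemma~\ref{lem:peak}, the function $(1-y)(V^*)'-\tilde h=u'$ is nonnegative to the left of $y^*$ and nonpositive to the right. So $V^*$ solves Equation~\eqref{eq:euler} with $\mu=\epsilon$ on the left and $\mu=-\epsilon$ on the right. As $V^*$ is bounded, the term $(1-y)^{\gamma^r_-}$ is absent. This gives Equation~\eqref{eq:closed}, which shows that $V^*$ extends continuously to $y=1$ with value $M$. If $y^*>0$, then $u'(x^*)=0$, and Equation~\eqref{eq:fit} follows. Finally, Lemma~\ref{lem:verify} shows that the stated control is optimal, and that every solution in $C^2(0,1)\cap C[0,1]$ equals $\check V$.
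\end{proof}

\begin{remark}
Equations~\eqref{eq:constants} and~\eqref{eq:fit}, with $V_\ell(y^*)=V_r(y^*)$, are exactly the conditions that define the constants in~\cite{BCC}. The cases $\rho=\epsilon$ and $y^*=0$ are not distinguished there, but they have to be. In the first, the published constants involve a division by zero. In the second, the published equation for $y^*$ has no root in $[0,1)$, apart from a borderline case in which the root is $0$ (Proposition~\ref{prop:root}). Whenever the published constants exist, they agree with ours.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusion}

Equation~\eqref{eq:u} explains why the seller in the reduced model has only one switching point. It is the HJB equation of an agent who steers at no cost and collects the concave reward $F$. Her value function has a single peak, and she always drives toward it at full speed.

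In the full model of~\cite{BCC}, reputation has drift $\mu-\kappa x$, and the price $h$ is logarithmic or rational. The same subtraction then leaves the reward $h+ah'-\kappa xh-\rho H$, which need not be concave. A single switching point is observed numerically in~\cite{BCC} for that model. We do not prove this, and it would be interesting to know whether it holds for all parameters.

\appendix
\section{Constants of the Piecewise Solution}

\subsection{The Coefficients}

Impose Equation~\eqref{eq:fit} at a trial point $z\in[0,1)$ in place of $y^*$, and write $q=1-z$. The unique solution, found in~\cite{BCC}, is
\[
c_1=-\alpha_\ell-c_2\,,\qquad
c_2=\frac{\beta_\ell q-\tilde h(z)+\alpha_\ell\gamma^\ell_-q^{\gamma^\ell_-}}{\gamma^\ell_+q^{\gamma^\ell_+}-\gamma^\ell_-q^{\gamma^\ell_-}}\,,\qquad
c_3=\frac{\beta_r q-\tilde h(z)}{\gamma^r_+q^{\gamma^r_+}}\,.
\]
Both denominators are positive. If $\rho=\epsilon$, replace $\beta_r$ by the derivative of~\eqref{eq:log} at $z$. With these coefficients, the transcendental equation of~\cite{BCC} is
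\begin{equation}
\label{eq:match}
V_\ell(z)=V_r(z)\,.
\end{equation}

\subsection{Locating the Switching Point}

Let $W$ be the function $V_r$ on all of $[0,1]$, with $c_3$ chosen so that $W(0)=0$. Writing $\gamma=\gamma^r_+$, we have
\[
\Lambda:=W'(0)=\gamma M-\frac{(1+\epsilon)C}{a\gamma+\epsilon}\,.
\]
For $\rho\neq\epsilon$ this follows from $W'(0)=\gamma M-(\gamma-1)\beta_r$ and $\rho-\epsilon=(\gamma-1)(a\gamma+\epsilon)$. For $\rho=\epsilon$ it follows from~\eqref{eq:log} and $\gamma=1$.

\begin{proposition}
\label{prop:root}
In Theorem~\ref{thm:main}, $y^*>0$ if and only if $\Lambda>A$. If $\Lambda\geq A$, then $y^*$ is the only root of Equation~\eqref{eq:match} in $[0,1)$. If $\Lambda<A$, there is no root in $[0,1)$.
\end{proposition}

\begin{proof}
Let $w\in C^2[0,\infty)$ be bounded with $w(0)=0$, and suppose that $u=w-H$ satisfies
\begin{equation}
\label{eq:um}
a(u''+u')+mu'+F=\rho u
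\end{equation}
for some bounded function $m$. Lemma~\ref{lem:peak} applies to $u$ and any of its maximum points $\hat x$. We claim that $u'$ has no zero $\xi>0$ other than $\hat x$; in particular, $\hat x$ is unique. Near such a zero we would have $(\hat x-\xi)u'\geq0$, so $u''(\xi)=0$ and
\[
F(\xi)=\rho u(\xi)\leq\rho u(\hat x)\leq F(\hat x)\,.
\]
Now $F$ is strictly concave if $C>0$, and affine with nonzero slope if $C=0$. In both cases $(\hat x-\xi)F'(\xi)>0$. Since $u'(x)=o(x-\xi)$, Equation~\eqref{eq:um} gives $au''(x)\sim-F'(\xi)(x-\xi)$ as $x\to\xi$, and so $2au'(x)\sim-F'(\xi)(x-\xi)^2$. This contradicts $(\hat x-\xi)u'\geq0$, and proves the claim.

Let $z\in(0,1)$ be a root of Equation~\eqref{eq:match}. Joining $V_\ell$ and $V_r$ at $z$ gives a $C^1$ function. It is $C^2$, because the terms of Equation~\eqref{eq:euler} that contain $\mu$ cancel at $z$. In the variable $x$ it is a function $w$ as above, with $m=\epsilon$ to the left of $-\ln(1-z)$ and $m=-\epsilon$ to the right. As $u'$ vanishes at this point, it is $\hat x$, and Lemma~\ref{lem:peak} gives $mu'=\epsilon|u'|$. Thus $w$ solves Equation~\eqref{eq:HJB}, so $w=v$ by Lemma~\ref{lem:verify}, and $z=y^*$. Conversely, if $y^*>0$, then $y^*$ is a root by Theorem~\ref{thm:main}. The point $z=0$ is a root exactly when $V_r'(0)=A$ and $V_r(0)=0$ hold together, that is, when $\Lambda=A$.

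It remains to prove the first assertion. Take $w(x)=W(y)$, so that $m=-\epsilon$ and $u'(0)=\Lambda-A$. If $y^*=0$, then $w=v$ and $u$ is largest at $0$, so $\Lambda\leq A$. If $\Lambda\leq A$, then either $u'(0)<0$, or $u'(0)=0$ and $au''(0)=-F(0)<0$. In both cases Lemma~\ref{lem:peak} forces $\hat x=0$ and $u'\leq0$. Then $w$ solves Equation~\eqref{eq:HJB}, so $w=v$ and $y^*=0$.
\end{proof}

\begin{remark}
One of the parameter sets plotted in~\cite{BCC} is $A=1$, $C=0.15$, $\epsilon=0.02$, $\rho=2$, $\sigma=5$. Here $\gamma\approx1.139$ and $\Lambda\approx0.657<A$, so this seller should never advertise.
\end{remark}

\end{document}
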